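# The Exact Range of Penalties for the Projected Score Test with Infinite Dimensional Nuisance Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected score test of a functional restriction in a reproducing kernel Hilbert space removes the nuisance parameter by a ridge regression with penalty $\rho_n\to0$. We determine which penalties work under the square error loss. The kernel has uniformly bounded features with coefficients $O(v^{-\eta})$, $\eta>1/2$. The design is arbitrary, the model may be misspecified, and the errors have bounded conditional second moment. For i.i.d. data, the test has the correct asymptotic size in every such problem if and only if $\eta>1$ and $\rho_n$ is of exact order $1/n$. Otherwise its worst case size is one. In particular, all the penalties allowed in Sancetta (2016) can fail under the conditions stated there. If the projected test function has smoothness $s\in[0,1)$, a valid penalty exists if and only if $\eta(1+s)>1$. For dependent data and no smoothness assumption, no penalty sequence is valid, even with martingale difference errors and arbitrarily fast beta mixing.

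## 1 Introduction

Imagine that you want to know whether a covariate $X^{(1)}$ can be dropped from the additive regression of $Y$ on $(X^{(1)},X^{(2)})$. You do not believe that the additive model is exactly true. You fit $Y$ by a function $\mu_{n0}$ of $X^{(2)}$, chosen in a ball of a reproducing kernel Hilbert space (RKHS). You then ask whether the residuals are correlated with a test function such as $h(X)=X^{(1)}$. Estimation of $\mu_{n0}$ distorts this correlation, so you first subtract from $h$ its kernel ridge regression on $X^{(2)}$, denoted by $\Pi_{n,\rho}h$. Your statistic is

$$T_n(h)=\frac1{\sqrt n}\sum_{i=1}^n\big(Y_i-\mu_{n0}(X_i)\big)\big(h(X_i)-\Pi_{n,\rho}h(X_i)\big).\tag{1}$$

This is the test of Sancetta (2016). It needs neither sample splitting nor resampling. It does need a value for the ridge penalty $\rho=\rho_n$.

That paper requires the coefficients of the kernel to decay as $v^{-\eta}$ with $\eta>1$, and the penalty to satisfy $\rho_n\sqrt n\to\infty$. It lists no smoothness condition on the population projection of $h$. We ask how far a theorem of this generality can go.

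For i.i.d. data and the square error loss, the answer is complete. The restriction $\eta>1$ cannot be relaxed. The penalty must be of order $1/n$, neither larger nor smaller, and this order does not depend on $\eta$. With such a penalty the test is valid for every design, even when the model is misspecified and the projection is an unbounded function.

Larger penalties require the projection to be smooth. On a scale from zero (square integrable) to one (in the RKHS), the penalties in Sancetta (2016) are valid exactly when the smoothness is at least $1/(2\eta)$. Without smoothness, independence cannot be replaced by any rate of beta mixing.

### 1.1 Relation to the Literature

The need to undersmooth in partial spline models goes back to Rice (1986). Orthogonalized statistics are commonly justified by bounding the product of two estimation errors (Chernozhukov et al., 2018). Shah and Peters (2020) verify such a bound for kernel ridge regression, without sample splitting, when conditional independence holds and both regression functions lie in the RKHS. Singh (2021) derives rates for kernel estimators of the correction term. Hudson et al. (2021) and Escanciano (2026) give orthogonalized tests of functional restrictions under conditions on the nuisance estimators. These results provide sufficient conditions.

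A penalty of order $1/n$ is known from minimax linear estimation (Hirshberg et al., 2019; Hirshberg and Wager, 2021). There it removes the need for smoothness of the correction term when the conditional mean is correctly specified. We use that idea for one of our two remainder terms. The other remainder is harmless under correct specification and independence. In general, it is responsible for the threshold $\eta=1$ and for the lower limit on the penalty.

This second remainder is an own observation bias (Newey and Robins, 2018; Cattaneo et al., 2019). Mikusheva and Sølvsten (2023) study a related bias in time series with many predetermined regressors, and our dependent example uses feedback of their kind. We bound the remainder by leaving out observations, a device used for debiased estimators by Chen et al. (2022).

The closest work on necessity is McGrath and Mukherjee (2022). They characterize rate optimal tuning of wavelet estimators of an expected conditional covariance. Their main results concern Hölder classes, bounded variables and a known design density. Here the kernel is general, the design is unknown and unrestricted, and the criterion is the size of the test under a fixed law. To our knowledge, the characterization below is new.

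### 1.2 Outline

Section 2 defines the test. Section 3 states the results. Section 4 discusses the conditions and the consequences for the earlier theory. Section 5 lists what is left open. The proofs are in the Appendix.

## 2 The Inference Problem

The observations are $Z_i=(Y_i,X_i)$, where $Y_i$ is real and $X_i=(X_i^{(1)},\dots,X_i^{(K)})$ lies in a compact metric space. Their common law is $P$ and the empirical law is $P_n$. Write $Pf=\int f\,dP$, and $|\cdot|_p$ for the $L_p(P)$ norm. The relation $a\lesssim b$ means that $a$ is at most a constant times $b$, and $a\asymp b$ means that this holds in both directions.

### 2.1 The Estimation Problem

The model under the null is an RKHS $\mathcal R_0$ with kernel $C$, inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|_{\mathcal H}$. For fixed $B>0$, the estimator $\mu_{n0}$ minimizes $P_n(Y-\mu)^2$ over $\{\mu\in\mathcal R_0:|\mu|_{\mathcal H}\le B\}$. There is a Lagrange multiplier $\tau_n\ge0$ such that

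$$P_n(Y-\mu_{n0})\nu=\tau_n\langle\mu_{n0},\nu\rangle\quad\text{for all }\nu\in\mathcal R_0,\tag{2}$$

and $\tau_n=0$ unless $|\mu_{n0}|_{\mathcal H}=B$.

### 2.2 The Testing Problem

Fix bounded test functions $h^{(1)},\dots,h^{(R)}$. For each such $h$ and for $\rho>0$, define

$$\Pi_{n,\rho}h=\arg\min_{\nu\in\mathcal R_0}\big\{P_n(h-\nu)^2+\rho|\nu|_{\mathcal H}^2\big\}.$$

Define $\Pi_\rho h$ in the same way with $P$ in place of $P_n$. Let $\Pi_0h$ be the orthogonal projection of $h$ onto the closure of $\mathcal R_0$ in $L_2(P)$.

The test statistic is $\hat S_n=R^{-1}\sum_rT_n(h^{(r)})^2$, with $T_n$ as in (1). Let $\Sigma_n$ be the $R\times R$ matrix with entries

$$\Sigma_n(h,h')=P_n(Y-\mu_{n0})^2(h-\Pi_{n,\rho}h)(h'-\Pi_{n,\rho}h').$$

For a fixed level $\alpha\in(0,1)$, the test rejects when $\hat S_n$ exceeds the $1-\alpha$ quantile of $R^{-1}|G|^2$, where $G\sim N(0,\Sigma_n)$.

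#### 2.2.1 Matrix Implementation

Bold letters denote vectors of sample values. Let $\mathbf C$ have entries $C(X_i,X_j)/n$, and set $\mathbf M_\rho=\rho(\mathbf C+\rho\mathbf I)^{-1}$. The sample values of $h-\Pi_{n,\rho}h$ are $\mathbf M_\rho\mathbf h$. When $\tau_n>0$,

$$\sqrt n\,T_n(h)=\mathbf y^T\mathbf M_{\tau_n}\mathbf M_\rho\mathbf h.\tag{3}$$

### 2.3 Motivation

Let $\mu_0\in\mathcal R_0$ be the population fit and $\varepsilon=Y-\mu_0(X)$. The first order condition for $\Pi_{n,\rho}h$ gives the identity

$$T_n(h)=\sqrt nP_n\varepsilon(h-\Pi_0h)-\sqrt nP_n\varepsilon(\Pi_{n,\rho}h-\Pi_0h)-\sqrt n\rho\langle\mu_{n0}-\mu_0,\Pi_{n,\rho}h\rangle.\tag{4}$$

The critical values account for the first term only. The third term is a shrinkage bias, and it calls for a small penalty. The second term calls for a large one, because the $i^{th}$ observation is used to fit its own test function. The question is whether one penalty can make both terms negligible.

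## 3 Asymptotic Analysis

### 3.1 Conditions

**Condition 1.** The kernel is $C(x,x')=\sum_{v\ge1}\lambda_v^2\varphi_v(x)\varphi_v(x')$, where the $\varphi_v$ are continuous and uniformly bounded, and $0\le\lambda_v\lesssim v^{-\eta}$ with $\eta>1/2$.

**Condition 2.** There is a $\mu_0\in\mathcal R_0$ with $|\mu_0|_{\mathcal H}<B$ such that $\varepsilon=Y-\mu_0(X)$ satisfies $P\varepsilon\nu=0$ whenever $\nu$ is in $\mathcal R_0$ or is a test function. Moreover, $\mathbb E[\varepsilon^2|X]$ is bounded.

**Condition 3.** The observations are i.i.d.

Let $(t_v,e_v)$ be the nonzero eigenvalues and the orthonormal eigenfunctions of $C$ in $L_2(P)$.

**Condition 4.** For a given $s\in[0,1)$, each test function satisfies $\sum_vt_v^{-s}(Phe_v)^2<\infty$.

Condition 2 is the null hypothesis. Condition 4 always holds with $s=0$. With $s=1$ it would say that $\Pi_0h\in\mathcal R_0$.

A *problem* consists of a kernel, a radius $B$, test functions and a law for the data. Let $\mathcal P(\eta,s)$ be the set of problems that satisfy Conditions 1–4. A *penalty sequence* is a nonrandom sequence $\rho_n>0$ that converges to zero. It is *valid* on $\mathcal P(\eta,s)$ if, in every problem of the set and for all its test functions,

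$$T_n(h)=\sqrt nP_n\varepsilon(h-\Pi_0h)+o_p(1),\qquad \Sigma_n(h,h')=P\varepsilon^2(h-\Pi_0h)(h'-\Pi_0h')+o_p(1).\tag{5}$$

By the central limit theorem, the rejection probability then tends to $\alpha$, provided the limit of $\Sigma_n$ is not zero. The sequence *breaks down* on $\mathcal P(\eta,s)$ if

$$\sup_{\mathcal P(\eta,s)}\ \limsup_{n\to\infty}\ \Pr(\text{reject})=1.$$

The supremum is outside the limit. Hence, the problems that cause a breakdown are not allowed to change with $n$.

### 3.2 The Basic Result

**Theorem 1.** *Let $\eta>1/2$. A penalty sequence is valid on $\mathcal P(\eta,0)$ if*

$$\eta>1\qquad\text{and}\qquad0<\liminf_nn\rho_n\le\limsup_nn\rho_n<\infty.$$

*In every other case it breaks down on $\mathcal P(\eta,0)$.*

### 3.3 Smooth Projections

**Theorem 2.** *Let $\eta>1/2$ and $s\in[0,1)$. Consider the following requirements on a penalty sequence:*

*(a) $n^\eta\rho_n\to\infty$;*

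*(b) either $s\ge1/(2\eta)$, or $\rho_n\lesssim n^{-1/(1+s)}$.*

1. *If (a) and (b) hold and $\rho_n\gtrsim1/n$, the sequence is valid on $\mathcal P(\eta,s)$.*
2. *If (a) or (b) fails, the sequence breaks down on $\mathcal P(\eta,s)$.*

*In particular, a valid sequence exists if and only if $\eta(1+s)>1$, and then $\rho_n=n^{-1/(1+s)}$ is valid.*

Away from the boundaries, the failure takes a stronger form. Set

$$r_n=n^{-2\eta/(2\eta+1)},$$

and note that $r_n\le n^{-1/2}$.

**Theorem 3.** *Let $\eta>1/2$ and $s\in[0,1)$.*

1. *If $s<1/(2\eta)$, there is a single problem in $\mathcal P(\eta,s)$ in which $\Pr(\text{reject})\to1$ for every penalty sequence with $\rho_n\ge r_n$ eventually. In this problem, $\varepsilon$ is independent of $X$, and $\Pi_0h$ is bounded and continuous.*
2. *If $\eta(1+s)<1$, there is a single problem in $\mathcal P(\eta,s)$ in which*
$$\Pr(\text{the test rejects for every }\rho>0)\to1.$$

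Point 2 also rules out cross-validation and any other data driven choice of the penalty.

### 3.4 Dependent Observations

**Theorem 4.** *Fix $\eta>1/2$, a penalty sequence, and a positive nonincreasing sequence $\bar\beta(i)$. There is a problem with stationary data that satisfies Conditions 1 and 2 and has the following properties.*

1. *The beta mixing coefficients satisfy $\beta(i)\le\bar\beta(i)$ for all $i\ge1$.*
2. *The errors satisfy $\mathbb E[\varepsilon_i|X_i,Z_{i-1},Z_{i-2},\dots]=0$.*
3. *$\limsup_n\Pr(\text{reject})=1$.*

## 4 Discussion

### 4.1 Remarks on Conditions

A finite sum of kernels that satisfy Condition 1 satisfies it too, so additive models are covered. The features need not be orthogonal.

Condition 1 says more than a rate of eigenvalue decay under $P$, because it controls the eigenvalues under every restriction of $P$. The proof uses this to bound the mean square of the ridge leverage function by a multiple of $1/\rho$ when $\eta>1$ (Lemma 1). That bound allows $\Pi_0h$ to be an arbitrary element of $L_2(P)$.

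Condition 2 does not require $\mathbb E[\varepsilon|X]=0$. If this is added, (a) can be dropped from Point 1 of Theorem 2. Indeed, the second term in (4) is then conditionally centered, and its variance vanishes by (A.6).

### 4.2 Remarks on the Earlier Theory

When $\eta>1$, all our counterexamples satisfy Conditions 1–4 of Sancetta (2016). Theorem 4 and Corollary 2 of that paper use penalties with $\rho_n\sqrt n\to\infty$. By Point 1 of Theorem 3, their conclusions do not follow from those conditions. By our Theorem 4, no other penalty sequence restores them for dependent data. (The numbering refers to the arXiv text cited below.)

The step that fails is Lemma 10 there, which bounds the RKHS norm of $\Pi_0h$ by that of $h$. The projection is orthogonal in $L_2(P)$, and it need not map into $\mathcal R_0$.

One may instead read $\Pi_0h\in\mathcal R_0$ as an implicit assumption. Under our Conditions 1–3, Theorem 2 then confirms the validity of the test. It also shows that this assumption can be weakened to $s=1/(2\eta)$, and no further, if the original penalties are kept.

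The value $1/(2\eta)$ comes from the Lagrange multiplier. The earlier bound is $\tau_n=O_p(n^{-1/2})$. In the present setting $\tau_n=O_p(r_n)$, and this order is attained (Lemmas 4 and 5).

## 5 Further Remarks

The positive results are for the square error loss and i.i.d. data, and they hold for each fixed law. The negative results concern the statistic (1). They do not exclude other tests of the same null.

For $s>0$ and $\eta>1$, Theorem 2 does not classify the sequences that satisfy (a) and (b) but have $\liminf_nn\rho_n=0$. There is no such gap for $s=0$ or for $\eta\le1$.

# Supplementary Material

## A.1 Appendix: Proofs

Replacing $(C,B)$ by $(cC,B/\sqrt c)$ has the same effect on the test as replacing $\rho$ by $\rho/c$. Hence, in Sections A.1.1 and A.1.2 we may suppose that $C(x,x)\le1$.

Fix a test function $h$, and write

$$g=\Pi_0h,\quad g_\rho=\Pi_\rho h,\quad\hat g=\Pi_{n,\rho}h,\quad u=h-g,\quad u_\rho=h-g_\rho,\quad\Delta=\mu_{n0}-\mu_0.$$

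Let $\Phi(x)=C(\cdot,x)$ and $\Gamma=P\,\Phi\otimes\Phi$. On $\mathcal R_0$, define

$$\|\nu\|^2=\langle\nu,(\Gamma+\rho)\nu\rangle=|\nu|_2^2+\rho|\nu|_{\mathcal H}^2,\qquad\|\nu\|_*^2=\langle\nu,(\Gamma+\rho)^{-1}\nu\rangle.$$

The leverage function is $N(x)=\|\Phi(x)\|_*^2\le1/\rho$. Set $d=\rho^{-1/(2\eta)}$.

### A.1.1 Complexity Bounds

**Lemma 1.** *Under Condition 1, for $\rho\le1/2$ and $x>0$, we have $PN\lesssim d$ and $P(N\ge x)\lesssim(d/x)^{2\eta/(2\eta-1)}$. Moreover,*

$$PN^2\lesssim\begin{cases}\rho^{-1}&\text{if }\eta>1,\\ \rho^{-1}\ln(1/\rho)&\text{if }\eta=1,\\ d^2&\text{if }\eta<1.\end{cases}$$

**Proof.** For a measurable set $E$, let $\Gamma_E=P1_E\Phi\otimes\Phi\le\Gamma$. The eigenvalues of $\Gamma_E$ after the first $V$ sum to at most $P1_E\sum_{v>V}\lambda_v^2\varphi_v^2\lesssim P(E)V^{1-2\eta}$. Therefore,

$$PN1_E\le\operatorname{tr}\big[(\Gamma_E+\rho)^{-1}\Gamma_E\big]\lesssim V+\rho^{-1}P(E)V^{1-2\eta}.$$

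If $P(E)\ge\rho$, take $V=\lceil(P(E)/\rho)^{1/(2\eta)}\rceil$. Otherwise use $N\le1/\rho$. In both cases,

$$PN1_E\lesssim d\,P(E)^{1/(2\eta)}.$$

Taking $E$ to be the whole space, and then $E=\{N\ge x\}$, gives the first two claims. The last one follows from

$$PN^2\lesssim d^2+\int_d^{1/\rho}x(d/x)^{2\eta/(2\eta-1)}dx.\qquad\blacksquare$$

Define

$$\epsilon_\rho=|g-g_\rho|_2^2+\rho|g_\rho|_{\mathcal H}^2+\rho|u_\rho|_\infty^2+\rho PNu_\rho^2.$$

**Lemma 2.** *Suppose Conditions 1 and 4, and let $\rho=\rho_n\to0$.*

1. *We have $|g-g_\rho|_2^2+\rho|g_\rho|_{\mathcal H}^2=o(\rho^s)$ and $\epsilon_\rho\to0$.*
2. *If $n\rho\gtrsim1$, $n^\eta\rho\to\infty$ and $(\eta,s)\ne(1,0)$, then $PN|u|+|N|_2\sqrt{\epsilon_\rho}=o(\sqrt n)$.*

**Proof.** The first quantity in Point 1 equals $\sum_v\rho(t_v+\rho)^{-1}(Phe_v)^2$. The ratio $\rho^{1-s}t^s/(t+\rho)$ is at most one and tends to zero for each $t>0$. Hence the sum is $o(\rho^s)$ by dominated convergence.

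Next, $|u_\rho|_\infty\le|h|_\infty+|g_\rho|_{\mathcal H}$ and $\rho PNu_\rho^2\le2\rho PNu^2+2|g-g_\rho|_2^2$. The function $\rho N$ is bounded by one, and its mean is $O(\rho d)=o(1)$. Thus $\rho PNu^2\to0$, and Point 1 follows.

In Point 2 we have $d=o(\sqrt n)$. If $\eta\ne1$, Lemma 1 gives $|N|_2\lesssim\sqrt n$. For any fixed $M$,

$$PN|u|\lesssim Md+\sqrt n\,\big|u1_{\{|u|>M\}}\big|_2.$$

Letting $n\to\infty$ and then $M\to\infty$ proves the claim.

Now let $\eta=1$ and $s>0$. We have $|g_\rho|_\infty\lesssim\rho^{-1/2}$ and $|g-g_\rho|_2^2\lesssim\rho^s$ for every $\rho$. Chebyshev's inequality with $\rho\asymp x^{-2}$ gives $P(|g|>x)\lesssim x^{-2-2s}$. Hence $u\in L_q$ for some $q>2$. By Hölder's inequality and Lemma 1,

$$PN|u|\lesssim|N|_{q/(q-1)}\lesssim d,\qquad\rho PNu^2\lesssim(\rho d)^{1-2/q}.$$

So $\epsilon_\rho$ is bounded by a positive power of $\rho$, and $\epsilon_\rho PN^2=o(1/\rho)=o(n)$. $\blacksquare$

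The penalty $1/n$ leaves no room for a logarithmic factor when sample and population norms are compared. The next lemma avoids it.

**Lemma 3.** *Under Conditions 1 and 3, there is a constant $c_0$ such that, for every $n$ and $x>0$, with probability at least $1-e^{-x}$,*

$$P\nu^2\le2P_n\nu^2+\frac{c_0(1+x)}n|\nu|_{\mathcal H}^2\quad\text{for all }\nu\in\mathcal R_0.$$

**Proof.** Lemma 3.4 in Tropp (2012) states that independent random symmetric matrices $Q_i$ satisfy

$$\mathbb E\operatorname{tr}\exp\sum_iQ_i\le\operatorname{tr}\exp\sum_i\ln\mathbb Ee^{Q_i}.$$

Let $\psi_v=c\sqrt{\ln(ev)}\,\lambda_v\varphi_v$, with $c>0$ so small that $\sum_v\psi_v^2\le1$. Let $W_i$ be the $V\times V$ matrix with entries $\psi_v(X_i)\psi_{v'}(X_i)$. Since $0\le W_i\le I$, we have $e^{-W_i}\le I-W_i/2$. Thus $\ln\mathbb Ee^{-W_i}\le-\mathbb EW_1/2$.

Let $D$ be diagonal with entries $2\ln(ev)$. Apply the cited inequality to $-W_1,\dots,-W_n$ and the constant matrix $n\mathbb EW_1/2-D$. By monotonicity of the trace exponential,

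$$\mathbb E\operatorname{tr}\exp\Big(\frac n2\mathbb EW_1-\sum_iW_i-D\Big)\le\operatorname{tr}e^{-D}\le1.$$

By Markov's inequality, $n\mathbb EW_1/2\le\sum_iW_i+D+xI$ with probability at least $1-e^{-x}$. Evaluate this at the vector with entries $f_v/(c\sqrt{\ln(ev)})$. For $\nu=\sum_{v\le V}f_v\lambda_v\varphi_v$, we obtain

$$\frac n2P\nu^2\le nP_n\nu^2+c^{-2}(2+x)\sum_vf_v^2.$$

These events decrease in $V$, so the bound extends to $V=\infty$. Every $\nu\in\mathcal R_0$ has such a representation with $\sum_vf_v^2=|\nu|_{\mathcal H}^2$. $\blacksquare$

**Lemma 4.** *Under Conditions 1–3, $P_n\Delta^2+\tau_n=O_p(r_n)$.*

**Proof.** Taking $\nu=\Delta$ in (2) gives

$$P_n\Delta^2+\tau_nB(B-|\mu_0|_{\mathcal H})\le P_n\varepsilon\Delta\le\|P_n\varepsilon\Phi\|_*\|\Delta\|.$$

Use the norms with $\rho=r_n$. Since $P\varepsilon\Phi=0$, Lemma 1 gives $\mathbb E\|P_n\varepsilon\Phi\|_*^2\lesssim d/n=r_n$. Lemma 3 and $|\Delta|_{\mathcal H}\le2B$ give $\|\Delta\|^2\le2P_n\Delta^2+O_p(r_n)$. Hence the right hand side is at most $P_n\Delta^2/2+O_p(r_n)$. $\blacksquare$

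### A.1.2 Proof of Point 1 in Theorem 2

Throughout, $\rho=\rho_n\to0$ and $n\rho\gtrsim1$. Requirements (a) and (b) together exclude $(\eta,s)=(1,0)$.

**Step 1: fits that omit observations.** For $I\subseteq\{1,\dots,n\}$ with $|I|\ge n-2$, define

$$A_I=\frac1n\sum_{i\in I}\Phi(X_i)\otimes\Phi(X_i)+\rho,\qquad\hat g_I=A_I^{-1}\frac1n\sum_{i\in I}h(X_i)\Phi(X_i).$$

The subscripts $-i$ and $-ij$ indicate the omitted indices. Let $\kappa_I$ be the smallest number $\kappa\ge1$ with $\Gamma+\rho\le\kappa A_I$. By Lemma 3, every moment of $\kappa_I$ is bounded in $n$. Also, $\|A_I^{-1}\nu\|\le\kappa_I\|\nu\|_*$.

Since $Pu_\rho\Phi=\rho g_\rho$, the variables $\xi_i=u_\rho(X_i)\Phi(X_i)-\rho g_\rho$ are centered, and

$$\hat g_I-g_\rho=A_I^{-1}\Big(\frac1n\sum_{i\in I}\xi_i-\frac{n-|I|}n\rho g_\rho\Big).$$

By the definition of $\epsilon_\rho$,

$$\mathbb E\|\xi_1\|_*^2\le\epsilon_\rho/\rho,\qquad\mathbb E\|\xi_1\|_*^4\lesssim PN^2u_\rho^4\le\epsilon_\rho^2/\rho^3,\qquad\|\rho g_\rho\|_*^2\le\epsilon_\rho.$$

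Moreover, $\mathbb E\|\sum_{i\in I}\xi_i\|_*^4\le n\mathbb E\|\xi_1\|_*^4+3n^2(\mathbb E\|\xi_1\|_*^2)^2$. The Cauchy–Schwarz inequality now gives

$$\mathbb E\,\kappa_I^2\|\hat g_I-g_\rho\|^2\lesssim\frac{\epsilon_\rho}{n\rho}.\tag{A.1}$$

Using $N\le1/\rho$, deduce that

$$\mathbb E\,\kappa_I^2|\hat g_I-g|_2^2\lesssim\epsilon_\rho,\qquad\mathbb E\,\kappa_I^2PN(h-\hat g_I)^2\lesssim\epsilon_\rho/\rho.\tag{A.2}$$

For $i\notin I$ and $J=I\cup\{i\}$, we have $\hat g_J-\hat g_I=n^{-1}(h-\hat g_I)(X_i)A_J^{-1}\Phi(X_i)$. Because $A_J\ge A_I$,

$$\|\hat g_J-\hat g_I\|\le\frac{\kappa_I}n\sqrt{N(X_i)}\,|(h-\hat g_I)(X_i)|,\tag{A.3}$$

$$|(\hat g_J-\hat g_I)(X_i)|\le\frac{\kappa_I}nN(X_i)\,|(h-\hat g_I)(X_i)|.\tag{A.4}$$

Here $(\kappa_I,\hat g_I)$ is independent of $Z_i$. All the fits depend on the covariates only.

**Step 2: the second term in (4).** Let $W_i=\varepsilon_i(\hat g_{-i}-g)(X_i)$. Then

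$$nP_n\varepsilon(\hat g-g)=\sum_i\varepsilon_i(\hat g-\hat g_{-i})(X_i)+\sum_iW_i.$$

By (A.4), (A.2) and Lemma 2, the first sum has expected absolute value at most a constant times

$$\mathbb E\,\kappa_{-1}PN|h-\hat g_{-1}|\lesssim PN|u|+|N|_2\sqrt{\epsilon_\rho}=o(\sqrt n).$$

The error $\varepsilon$ is orthogonal to the $L_2$ closure of $\mathcal R_0$. Hence $W_i$ is centered given the other observations. By (A.2), $\mathbb EW_1^2\lesssim\epsilon_\rho$.

For $i=1,2$, set $W_i'=\varepsilon_i(\hat g_{-12}-g)(X_i)$. The variable $W_1'$ does not involve $Z_2$, and $W_2'$ does not involve $Z_1$. Thus $\mathbb EW_1'W_2=\mathbb EW_1W_2'=\mathbb EW_1'W_2'=0$. By (A.3) and (A.2),

$$|\mathbb EW_1W_2|=|\mathbb E(W_1-W_1')(W_2-W_2')|\lesssim\mathbb E|\hat g_{-1}-\hat g_{-12}|_2^2\lesssim\frac{\epsilon_\rho}{n^2\rho}.$$

Therefore $\mathbb E(\sum_iW_i)^2\lesssim(n+1/\rho)\epsilon_\rho=o(n)$, and

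$$\sqrt nP_n\varepsilon(\hat g-g)=o_p(1).$$

**Step 3: the third term in (4).** This term is at most $2B\sqrt n\rho|\hat g|_{\mathcal H}$ in absolute value. By Lemma 2 and (A.1),

$$\sqrt n\rho|\hat g|_{\mathcal H}\le\sqrt{n\rho}\,\big(\sqrt\rho|g_\rho|_{\mathcal H}+\|\hat g-g_\rho\|\big)=o\big(\sqrt{n\rho^{1+s}}\big)+o_p(1).\tag{A.5}$$

This proves the first part of (5) when $\rho\lesssim n^{-1/(1+s)}$.

Now suppose that $s\ge1/(2\eta)$, so that $r_n\le n^{-1/(1+s)}$. Since $n^\eta r_n\to\infty$, the case just proved applies to $\rho'=\min\{\rho,r_n\}$. If $\rho\le r_n$, the two penalties coincide. Otherwise $\rho'=r_n$, and by (2) the two statistics differ by

$$\sqrt n\,\tau_n\big|\langle\mu_{n0},\Pi_{n,\rho'}h-\Pi_{n,\rho}h\rangle\big|\le2B\sqrt n\,\tau_n|\Pi_{n,r_n}h|_{\mathcal H}.$$

Here we used that the norm of a ridge fit decreases with the penalty. The bound is $o_p(1)$ by Lemma 4 and (A.5) at the penalty $r_n$.

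**Step 4: the covariance.** By (A.2) and (A.4),

$$\mathbb EP_n(\hat g-g)^2\lesssim\epsilon_\rho+\frac{\epsilon_\rho}{(n\rho)^2}\to0.\tag{A.6}$$

Write

$$(Y-\mu_{n0})(h-\hat g)-\varepsilon u=(\varepsilon-\Delta)(g-\hat g)-\Delta u.$$

The first term tends to zero in $L_2(P_n)$, in probability, by (A.6), Condition 2 and $|\Delta|_\infty\le2B$. So does the second, by Lemma 4, because for every $M$,

$$P_n\Delta^2u^2\le M^2P_n\Delta^2+4B^2P_nu^21_{\{|u|>M\}}.$$

Since $P\varepsilon^2u^2<\infty$, the law of large numbers gives the second part of (5). $\blacksquare$

### A.1.3 Proof of Point 2 in Theorem 2 and of Theorem 3

All the examples share the following structure. We take $K=2$, $B=1$ and the single test function $h(x)=x^{(1)}\in[-1,1]$. The space $\mathcal R_0$ consists of functions of $x^{(2)}$, with linearly independent features. The unrestricted model is the sum of $\mathcal R_0$ and the span of $h$.

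All features vanish at a point $a_0$, and $\Pr(X^{(2)}=a_0,X^{(1)}\neq0)>0$. Hence $|u|_2>0$. This gives $|\theta h+\nu|_2^2\gtrsim|\theta h|_2^2+|\nu|_2^2$ for $\nu\in\mathcal R_0$, which is the condition on additive components in Sancetta (2016).

The response is bounded and $P_n(h-\hat g)^2\le1$. Thus $\Sigma_n$ is bounded by a constant that does not depend on $n$ or $\rho$. The test therefore rejects whenever $|T_n|$ exceeds a fixed constant. We write $T_n(\rho)$ to display the penalty.

**Example 1.** Let $a_1,a_2,\dots$ be distinct points of $(2,3]$ that converge to $a_0=2$. Let $w_l>0$, $l\ge1$, sum to one. The variable $X^{(2)}$ is uniform on $[0,1]$ with probability $1/3$. It equals $a_0$ with probability $1/3$, and $a_l$ with probability $w_l/3$. The kernel is

$$C(x,x')=1_{\{x,x'\in[0,1]\}}\sum_{v\ge1}v^{-2\eta}\cos(\pi vx)\cos(\pi vx')+\sum_{l\ge1}2^{-l}1_{\{x=x'=a_l\}}.$$

For $l\ge1$, set

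$$\mu_0(a_l)=-\tfrac12w_l2^{-l/2},\qquad g(a_l)=\tfrac12w_l2^{-ls/2},$$

and let both functions vanish elsewhere. Let $X^{(1)}\in\{-1,1\}$ have conditional mean $g(X^{(2)})$. Then $|\mu_0|_{\mathcal H}\le1/2$ and $\Pi_0h=g$. The indicator of $a_l$ is an eigenfunction with eigenvalue $2^{-l}w_l/3$. So the sum in Condition 4 is $\frac14\sum_l(w_l/3)^{1-s}w_l^2<\infty$.

The response is $Y=\mu_0(X^{(2)})+\varepsilon$, with one of two choices of error.

- *Version A.* The error is a symmetric random sign, independent of $X$.
- *Version B.* The error is $X^{(1)}$ if $X^{(2)}\in[0,1]$, it is $-X^{(1)}$ if $X^{(2)}=a_0$, and it is zero otherwise.

In both versions, $\mathbb E[\varepsilon|X^{(2)}]=0$ and $P\varepsilon h=0$. Both problems are in $\mathcal P(\eta,s)$.

The matrix $\mathbf C$ is block diagonal. Let $\hat t_1\ge\hat t_2\ge\dots$ and $\mathbf q_1,\mathbf q_2,\dots$ be the eigenvalues and orthonormal eigenvectors of the block of observations in $[0,1]$. The eigenvectors are padded with zeros.

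**Lemma 5.** *In either version, let $V\to\infty$ and $V=o(n)$. With probability tending to one,*

$$\hat t_j\asymp V^{-2\eta}\ \text{ for }V<j\le2V,\qquad\sum_{V<j\le2V}(\mathbf q_j^T\mathbf y)^2\ge V/2,\qquad\tau_n\gtrsim r_n.$$

*The constants depend only on $\eta$.*

**Proof.** We have $\sum_{j>V/2}\hat t_j\lesssim V^{1-2\eta}$, so $\hat t_V\lesssim V^{-2\eta}$.

Let $G$ be the Gram matrix in $L_2(P_n)$ of the first $3V$ cosine features. Its mean is $I/6$, and the expected squared Frobenius norm of $G-I/6$ is at most $9V^2/n=o(V)$. With probability tending to one, at least $2V$ eigenvalues of $G$ exceed $1/12$. Then $\hat t_{2V}\ge(3V)^{-2\eta}/12$.

Given the values of $X^{(2)}$, the responses in this block are independent symmetric signs. The displayed sum therefore has conditional mean $V$ and conditional variance at most $2V$. This proves the second claim.

The ridge fit of $\mathbf y$ with penalty $\tau$ has squared norm $n^{-1}\mathbf y^T\mathbf C(\mathbf C+\tau\mathbf I)^{-2}\mathbf y$. At $\tau=V^{-2\eta}$, the first two claims bound this below by a constant times $V^{2\eta+1}/n$. Take $V=\lceil Mn^{1/(2\eta+1)}\rceil$, with $M$ so large that the bound exceeds one. A ridge fit with penalty at least $\tau_n$ has norm at most $B=1$. Hence $\tau_n>V^{-2\eta}\asymp r_n$. $\blacksquare$

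We work on the event $\tau_n>0$ and use (3). Let $I_l=\{i:X_i^{(2)}=a_l\}$ and $m_l=|I_l|$. For $l\ge1$, the matrix $\mathbf M_{\tau_n}\mathbf M_\rho$ multiplies the indicator vector of $I_l$ by

$$\gamma_l=\frac{\tau_n}{\tau_n+2^{-l}m_l/n}\cdot\frac\rho{\rho+2^{-l}m_l/n}\in[0,1].$$

Define the nonnegative quantities

$$D_n(\rho)=\frac1{\sqrt n}\sum_{l\ge1}\gamma_lm_l|\mu_0(a_l)|g(a_l),\qquad F_n(\rho)=\frac1{\sqrt n}\sum_j\frac{\hat t_j}{\hat t_j+\rho}(\mathbf q_j^T\mathbf y)^2.$$

Let $l=l_n$ satisfy $2^{-l}\le r_n$ and $nw_l\to\infty$, and let $V$ be as in Lemma 5. With probability tending to one, $m_l\ge nw_l/6$, and Lemma 5 gives

$$\inf_{\rho\ge2^{-l}}D_n(\rho)\gtrsim\sqrt n\,w_l^3\,2^{-l(1+s)/2},\qquad\inf_{\rho\le V^{-2\eta}}F_n(\rho)\gtrsim\frac V{\sqrt n}.\tag{A.7}$$

*Expansion in Version A.* Split $\mathbf h=\mathbf u+\mathbf g$ in (3). Given all the $(Y_i,X_i^{(2)})$, the entries of $\mathbf u$ are independent and centered, and $\tau_n$ is fixed. Hence $\mathbf y^T\mathbf M_{\tau_n}\mathbf M_{\rho_n}\mathbf u=O_p(\sqrt n)$. The remaining part is

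$$\sum_{l\ge1}\gamma_lg(a_l)\Big(m_l\mu_0(a_l)+\sum_{i\in I_l}\varepsilon_i\Big).$$

Since $\sum_lg(a_l)<\infty$ and $\mathbb E|\sum_{i\in I_l}\varepsilon_i|\le\sqrt n$, we obtain

$$T_n(\rho_n)=-D_n(\rho_n)+O_p(1).\tag{A.8}$$

*Expansion in Version B.* Let $m$ be the number of observations in $[0,1]$. On that block $\mathbf y=\mathbf h$. The two matrices in (3) commute, so $\mathbf M_{\tau_n}\mathbf M_\rho\le\mathbf M_\rho$. The block thus contributes at most $m-\sqrt nF_n(\rho)$ to (3). The point $a_0$ contributes $-m_0$. The point $a_l$ contributes $\gamma_l\mu_0(a_l)\sum_{i\in I_l}h(X_i)$. Therefore, simultaneously for all $\rho>0$,

$$T_n(\rho)\le L_n-F_n(\rho)-D_n(\rho),\tag{A.9}$$

where

$$L_n=\frac1{\sqrt n}\Big(m-m_0+\sum_{l\ge1}|\mu_0(a_l)|\Big|\sum_{i\in I_l}u(X_i)\Big|\Big)=O_p(1).$$

**Breakdown when (a) fails.** Use Version B with any weights. Fix $M$ and let $V=\lceil M\sqrt n\rceil$. The sequence $n^\eta\rho_n$ is bounded along a subsequence. Rescale $(C,B)$ so that the effective penalty $\rho_n/c$ is at most $V^{-2\eta}$ along it. By (A.7) and (A.9), $T_n\le L_n-c'M$ with probability tending to one along the subsequence. The constant $c'>0$, the variable $L_n$ and the bound on $\Sigma_n$ do not depend on $M$. As $M$ is arbitrary, the sequence breaks down.

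**Breakdown when (b) fails.** Here $s<1/(2\eta)$, so $nr_n^{1+s}\to\infty$. Hence $n\min\{\rho_n,r_n\}^{1+s}$ is unbounded. Choose increasing sequences $n_j$ and $l_j$ such that

$$2^{-l_j}\le\min\{\rho_{n_j},r_{n_j}\},\qquad\sqrt{n_j}\,2^{-l_j(1+s)/2}\ge16^j.$$

Choose weights with $w_{l_j}\ge2^{-j-1}$, and use Version A. By (A.7) and (A.8), $T_{n_j}\to-\infty$ in probability. This completes the proof of Point 2 in Theorem 2.

For the last statement of Theorem 2, note that $s\ge1/(2\eta)$ implies $\eta(1+s)>1$. Thus (a) and (b) are compatible exactly when $\eta(1+s)>1$. In that case $n^{-1/(1+s)}$ satisfies all the hypotheses of Point 1. $\blacksquare$

**Proof of Theorem 3.** Take $w_l$ proportional to $l^{-2}$. For $2\eta/(2\eta+1)\le a<1/(1+s)$, the choice $l=\lceil a\log_2n\rceil$ in (A.7) gives, with probability tending to one,

$$\inf_{\rho\ge n^{-a}}D_n(\rho)\gtrsim\frac{n^{(1-a(1+s))/2}}{(\ln n)^6}\to\infty.$$

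For Point 1, take $a=2\eta/(2\eta+1)$ and use (A.8).

For Point 2, take $a\in(\eta,1/(1+s))$, which is allowed because $\eta>2\eta/(2\eta+1)$. Let $V=\lfloor n^{a/(2\eta)}\rfloor$. Then $V=o(n)$ and $V/\sqrt n\to\infty$, so $\inf_{\rho\le n^{-a}}F_n(\rho)\to\infty$ in probability. By (A.9), $\sup_{\rho>0}T_n(\rho)\to-\infty$ in probability in Version B. $\blacksquare$

### A.1.4 Proof of Theorem 1

Theorem 2 with $s=0$ settles every case with $\liminf_nn\rho_n>0$. Suppose that $n\rho_n\to0$ along a subsequence.

The next two examples have $\mu_0=0$. Since $\rho|\hat g|_{\mathcal H}^2\le P_nh^2\le1$, identity (4) gives

$$\big|T_n-\sqrt nP_nY(h-\hat g)\big|\le\sqrt{n\rho_n}.\tag{A.10}$$

In both examples, the range of $X^{(2)}$ consists of $a_0$ and isolated points that accumulate only at $a_0$. Finitely supported features that vanish at $a_0$ are then continuous.

**Example 2.** Level $l\ge1$ has two points $a_l,b_l$ and one feature, $\varphi_l=1_{\{a_l\}}+z_l1_{\{b_l\}}$, with $\lambda_l=2^{-l}$. For parameters $y_l,z_l\in(0,1]$ and $\pi_l>0$, it contributes three outcomes.

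| $(Y,X^{(1)},X^{(2)})$ | Probability |
|---|---|
| $(y_l,1,b_l)$ | $\pi_l$ |
| $(-y_l,1,a_0)$ | $\pi_l$ |
| $(-1,0,a_l)$ | $\pi_ly_lz_l$ |

With the remaining probability, $X^{(2)}=a_0$, and $Y$ and $X^{(1)}$ are independent symmetric signs. Then $PY\varphi_l=PYh=0$. The problem is in $\mathcal P(\eta,0)$ for every $\eta$.

The features have disjoint supports, so

$$nP_nY(h-\hat g)=\mathbf y^T\mathbf h-\sum_l\frac{(\mathbf y^T\boldsymbol\varphi_l)(\boldsymbol\varphi_l^T\mathbf h)}{\boldsymbol\varphi_l^T\boldsymbol\varphi_l+4^ln\rho_n}.\tag{A.11}$$

We choose the parameters, and sample sizes $1=n_0<n_1<\cdots$, by induction. Given the levels below $l$, set $\pi_l=2^{-l}/(10n_{l-1})$. For $n$ in the subsequence, let

$$\theta=\max\{n\rho_n,1/n\}^{1/8}\to0,\qquad z_l=\theta^2n^{-1/2},\qquad y_l=\theta^{-1}n^{-1/2}.$$

For the moment, omit the levels above $l$ and let $n\to\infty$. The term $\mathbf y^T\mathbf h$ is $O_p(\sqrt n)$. So is the term of each level $j<l$ in (A.11), since its absolute value is at most $|\mathbf y^T\boldsymbol\varphi_j|/z_j$.

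The expected number of visits to $a_l$ is $\pi_l\theta\to0$. The number $m$ of visits to $b_l$ satisfies $m/n\to\pi_l$ in probability. When $a_l$ is not visited, the term of level $l$ is

$$my_l\,\frac{mz_l^2}{mz_l^2+4^ln\rho_n}=\frac{\pi_l\sqrt n}\theta(1+o_p(1)),$$

because $nz_l^2=\theta^4$ and $n\rho_n\le\theta^8$. By (A.10), $T_n\to-\infty$ in probability. Choose $n_l$ so large that the rejection probability is at least $1-1/l$, and fix $y_l,z_l$ at the corresponding values.

The later levels change the law of a sample of size $n_l$ by at most $3n_l\sum_{j>l}\pi_j\le2^{-l}$ in total variation. The test uses the kernel only at the sample points. Hence, under the final law, the rejection probability at $n_l$ tends to one. $\blacksquare$

### A.1.5 Proof of Theorem 4

If $n\rho_n$ is unbounded, the i.i.d. problem constructed for the failure of (b), with $s=0$, has all the required properties. Suppose then that $n\rho_n\le\Lambda$ for all $n$.

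**Example 3.** Level $l\ge1$ has a point $b_l$ and points $a_{l,j,e}$, where $1\le j\le k_l$ and $e\in\{-1,0,1\}$. For $z_l\in(0,1]$, its features are

$$\psi_l=z_l1_{\{b_l\}}+\sum_{j,e}e\,1_{\{a_{l,j,e}\}},\qquad\varphi_{l,j}=\sum_e1_{\{a_{l,j,e}\}}.$$

Each has squared coefficient $c_l=\big(\sum_{i\le l}(k_i+1)\big)^{-2\eta}$. Listing the features level by level gives $\lambda_v\le v^{-\eta}$.

Let $(\omega_i)_{i\in\mathbb Z}$ be i.i.d. marks with $\Pr(\omega_i=l)=p_l$, $\Pr(\omega_i=-l)=\pi_l$, and the remaining mass at zero. Let $\zeta_i,\zeta_i'$ be i.i.d. symmetric signs, independent of the marks.

A mark $l\geq1$ starts an *episode* of level $l$, which lasts $2k_lm_l$ periods, with $m_l$ odd. Throughout the episode, $X_i^{(1)}=0$. For $j=1,\dots,k_l$ in turn, it runs through two phases of $m_l$ periods each.

- In the first phase, $X_i^{(2)}=a_{l,j,0}$ and $Y_i=\zeta_i$.
- In the second phase, $X_i^{(2)}=a_{l,j,e}$ and $Y_i=0$, where $e$ is the sign of the sum of the $\zeta_i$ over the first phase.

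If several episodes cover a period, the one of highest level determines $Z_i$, with ties going to the most recent. Outside episodes, $(Y_i,X_i^{(1)},X_i^{(2)})$ equals $(0,1,b_l)$ if $\omega_i=-l$, and $(\zeta_i,\zeta_i',a_0)$ if $\omega_i=0$.

The parameters, and sample sizes $1=n_0<n_1<\cdots$, will satisfy

$$\pi_l=\frac{2^{-l}}{10n_{l-1}},\qquad2k_lm_lp_l\le\min\big\{\pi_l,\ 2^{-l-1}\bar\beta(2k_lm_l)\big\}.\tag{A.12}$$

Each period is then covered by finitely many episodes almost surely, so the process is well defined and stationary.

*The errors.* The sign $\zeta_i$ is independent of $(X_i,Z_{i-1},Z_{i-2},\dots)$, and $Y_i$ is $\zeta_i$ times a function of $X_i$. This gives Point 2, and Condition 2 with $\mu_0=0$.

*Mixing.* Delete the episodes that start at times $\le0$. The resulting process at positive times is independent of $(Z_t)_{t\le0}$. It agrees with $(Z_t)_{t\ge i}$ unless a deleted episode covers time $i$. By (A.12),

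$$\beta(i)\le2\sum_lp_l(2k_lm_l-i)_+\le\bar\beta(i).$$

This gives Point 1.

*Rejection.* Suppose that the levels below $l$ are fixed, and omit those above $l$. Take an integer $k=k_l$, to be chosen below, and an odd $m=m_l\ge\Lambda/c_l$. For large $n$, set

$$p_l=l/n,\qquad z^2=z_l^2=\frac{klm}{n\pi_l}.$$

Let $n\to\infty$ with $k$ and $m$ fixed. Then (A.12) and $z\le1$ hold eventually. The number $J$ of episodes of level $l$ that meet the sample converges in law to a Poisson variable with mean $l$. With probability tending to one, these episodes are disjoint and lie within the sample. By the law of large numbers, the number $n_b$ of visits to $b_l$ is at least $n\pi_l/3$ with probability tending to one.

Condition on marks with these properties and with $1\le J\le2l$. By Chebyshev's inequality, their limiting probability is at least $1-1/l$. Let $S_{jr}$ be the sum of the responses at $a_{l,j,0}$ in the $r^{th}$ episode, and put

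$$S_j=\sum_{r\le J}S_{jr},\qquad U_j=m\sum_{r\le J}\operatorname{sign}S_{jr},\qquad\Lambda'=n\rho_n/c_l\le m.$$

The ridge problem separates across levels. At level $l$, write $\hat g=\theta\psi_l+\sum_jf_j\varphi_{l,j}$. The normal equations give

$$f_j=-\frac{\theta U_j}{2Jm+\Lambda'},\qquad\theta=\frac{n_bz}{n_bz^2+kJm+\Lambda'-\sum_jU_j^2/(2Jm+\Lambda')}.$$

The last denominator is positive by strict convexity. Since $n_bz^2\ge klm/3$ and $kJm+\Lambda'\le3klm$, we have $\theta\ge1/(10z)$.

The contribution of level $l$ to $-nP_nY\hat g$ is

$$-\sum_jf_jS_j=\frac\theta{2Jm+\Lambda'}\sum_{j\le k}S_jU_j.$$

The products $S_jU_j$ are i.i.d. A sum $S$ of independent symmetric signs satisfies $\mathbb ES^4\le3(\mathbb ES^2)^2$, and hence $\mathbb E|S|\ge(\mathbb ES^2/3)^{1/2}$. Therefore,

$$\mathbb ES_jU_j=Jm\,\mathbb E|S_{11}|\ge Jm^{3/2}/\sqrt3,\qquad\mathbb E(S_jU_j)^2\le3J^2m^3.$$

By Chebyshev's inequality, $\sum_jS_jU_j$ is at least half its mean with probability at least $1-36/k$. On that event, the contribution of level $l$ is at least an absolute constant times

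$$\frac{k\sqrt m}z=\sqrt n\,\sqrt{\pi_lk/l}.\tag{A.13}$$

It remains to bound the other terms. We have $\mathbb E(\mathbf y^T\mathbf h)^2\le n$. At the lower levels, $Y$ is nonzero only at the points $a_{i,j,0}$ with $i<l$. For each such point $x$ that is visited, let $n_x$ be the number of visits and $S_x$ the sum of the responses. The visiting times depend only on the marks, so

$$\mathbb E\sum_xS_x^2/n_x\le\sum_{i<l}k_i.$$

As $P_n\hat g^2\le1$, the lower levels contribute at most $\sqrt n\,(\sum_xS_x^2/n_x)^{1/2}$ in absolute value. These bounds, the bound (A.10) and the bound on $\Sigma_n$ do not depend on $k$.

In view of (A.13), we can choose first $k_l$ and then $n_l$ so large that the rejection probability at $n_l$ is at least $1-2/l$. Fix $p_l$ and $z_l$ at the corresponding values. By (A.12), the higher levels affect a sample of size $n_l$ with probability at most

$$\sum_{i>l}\big[n_l\pi_i+(n_l+2k_im_i)p_i\big]\le3n_l\sum_{i>l}\pi_i\le2^{-l}.$$

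Under the final law, the rejection probability at $n_l$ therefore tends to one. $\blacksquare$

## References

Cattaneo, M.D., M. Jansson and X. Ma (2019) Two-Step Estimation and Inference with Possibly Many Included Covariates. Review of Economic Studies 86, 1095–1122.

Chen, Q., V. Syrgkanis and M. Austern (2022) Debiased Machine Learning without Sample-Splitting for Stable Estimators. arXiv:2206.01825.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018) Double/Debiased Machine Learning for Treatment and Structural Parameters. Econometrics Journal 21, C1–C68.

Escanciano, J.C. (2026) Locally Robust Kernel Specification Tests for Conditional Moment Restrictions. arXiv:2607.24382.

Hirshberg, D.A., A. Maleki and J.R. Zubizarreta (2019) Minimax Linear Estimation of the Retargeted Mean. arXiv:1901.10296.

Hirshberg, D.A. and S. Wager (2021) Augmented Minimax Linear Estimation. Annals of Statistics 49, 3206–3227.

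Hudson, A., M. Carone and A. Shojaie (2021) Inference on Function-Valued Parameters Using a Restricted Score Test. arXiv:2105.06646.

McGrath, S. and R. Mukherjee (2022) Nuisance Function Tuning and Sample Splitting for Optimally Estimating a Doubly Robust Functional. arXiv:2212.14857.

Mikusheva, A. and M. Sølvsten (2023) Linear Regression with Weak Exogeneity. arXiv:2308.08958.

Newey, W.K. and J.M. Robins (2018) Cross-Fitting and Fast Remainder Rates for Semiparametric Estimation. arXiv:1801.09138.

Rice, J. (1986) Convergence Rates for Partially Splined Models. Statistics and Probability Letters 4, 203–208.

Sancetta, A. (2016) Inference for Additive Models in the Presence of Possibly Infinite Dimensional Nuisance Parameters. arXiv:1611.02199.

Shah, R.D. and J. Peters (2020) The Hardness of Conditional Independence Testing and the Generalised Covariance Measure. Annals of Statistics 48, 1514–1538.

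Singh, R. (2021) Kernel Ridge Riesz Representers: Generalization, Mis-specification, and the Counterfactual Effective Dimension. arXiv:2102.11076.

Tropp, J.A. (2012) User-Friendly Tail Bounds for Sums of Random Matrices. Foundations of Computational Mathematics 12, 389–434.
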